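# Short Proofs of the Cover-Time Lower Bound for Learning Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

An irreducible Markov chain can be learned from one trajectory whose length is of the order of its $k$-cover time, where $k$ is the number of samples needed to learn one row. The main theorem of Liu and Cheng [1] says that this length is also necessary. We give two elementary proofs, one for the worst-case statement and one for the particular prior used in [1].

The first proof uses just two chains. It covers every scale of the $k$-cover time and gains a factor $\log(1/\delta)$, where $\delta$ is the failure probability.

The second proof uses one application of the Cauchy–Schwarz inequality, which gives the dependence on the number of states and on $\delta$ together. Neither proof needs a lower bound for learning discrete distributions.

**Keywords:** Markov chains, $k$-cover time, sample complexity, lower bound

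## 1 Introduction

Estimating a Markov chain from one trajectory is a basic problem of learning from dependent data [2–5]. Under the infinity matrix norm, every row of the transition matrix must be estimated well, but a row is sampled only when its state is visited. Chan, Ding and Li [2] therefore wait until every state has been visited $k$ times, and then learn the rows separately. The expected waiting time is the $k$-cover time.

Liu and Cheng [1, Theorem 3] state a matching lower bound. They first obtain a lower bound for i.i.d. samples, through a Hellinger argument and an Assouad argument. They transfer it to a trajectory by a simulation conditioned on the least visited state. They finish with two tail bounds for the $k$-cover time.

The closest other argument we know is that of Wolfer and Kontorovich [3, Section 6.3]; see also [4]. It hides a distribution at a rarely visited state, and uses a hypercube packing, a relative entropy computation and a multiple-testing inequality. It works at constant confidence. To recover the theorem of [1] from it, one must add a bound for small $\delta$ and a cover-time estimate. The recent lower bound in [5], for a different loss, also treats dimension and confidence separately.

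Our first proof needs none of these tools. We exhibit two chains that look identical until they leave their initial state, and whose expected time to leave it is a constant fraction of the $k$-cover time. Attaching a sticky state to an unknown chain is a construction of Han, Jana and Wu [6], who use it for prediction. Lower bounds from unvisited states also appear in [3].

Our second proof treats the nearly uniform chains of [1], whose rows are Paninski's perturbations [7]. Replacing a packing by a small-ball probability follows [8, 9], and the $\chi^2$ change of measure is standard [10]. The simplification comes from the event to which we apply it: the estimate fits one of two independent candidate rows and misses the other. As in Birgé's inequality [11], dimension and confidence then enter a single bound.

### 1.1 Organization

Section 2 gives the background and Section 3 states the results. Section 4 contains the two proofs, which are independent of each other. Section 5 adds a short proof of the privacy result of [1], and Section 6 concludes.

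### 1.2 Notations

The state space is $[n]=\{1,\dots,n\}$, and logarithms are natural. We write $M_i$ for row $i$ of a matrix $M$, and $\|M\|_\infty=\max_i\|M_i\|_1$. The point mass at $i$ is $\mathbf e_i$.

**Definition 1 ($(\epsilon,\delta)$-learner)** *A learner with sample complexity $m$ is a possibly randomized map from a trajectory $(X_0,\dots,X_m)$ to a matrix $\hat M$. It fails on $M$ if $\|\hat M-M\|_\infty\ge\epsilon$. It is an $(\epsilon,\delta)$-learner for a class of chains if it fails with probability at most $\delta$ for every chain in the class and every initial state.*

## 2 Preliminaries

### 2.1 Learning Markov Chains: Upper Bounds

**Definition 2 ($k$-cover time [2])** *Let $N_i(s)$ count the occurrences of $i$ among $X_1,\dots,X_s$, and let $\tau=\min\{s:N_i(s)\ge k\text{ for all }i\}$. The $k$-cover time is*
$$t^{(k)}_{\rm cov}(M)=\max_i\mathbb E[\tau\mid X_0=i].$$
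*We write $\mathcal C_k(T)$ for the class of irreducible chains on $[n]$ with $t^{(k)}_{\rm cov}\le T$.*

Every chain has $t^{(k)}_{\rm cov}\ge nk$. The value relevant to learning, denoted $k(n,\epsilon,\delta/2n)$ in [1], is
$$k=\left\lceil\frac{n+\log(2n/\delta)}{\epsilon^2}\right\rceil. \tag{1}$$
A constant factor in (1) is immaterial, since $t^{(k)}_{\rm cov}\le t^{(jk)}_{\rm cov}\le j\,t^{(k)}_{\rm cov}$ for integers $j\ge1$, by the strong Markov property.

For this $k$, the algorithm of [2] is an $(\epsilon,\delta)$-learner for $\mathcal C_k(T)$ with $\mathcal O(T\log(2/\delta))$ samples. We quote this only for comparison.

### 2.2 Differential Privacy for Dependent Data

**Definition 3 (Dependent differential privacy [12, 13])** *An algorithm $\mathcal A$ is $\xi$-DDP if*
$$\Pr(\mathcal A(X)\in B\mid X_i=a,\,X_J=x_J)\le e^{\xi}\Pr(\mathcal A(X)\in B\mid X_i=b,\,X_J=x_J)$$
*for every set $B$ of outputs, index $i$ and index set $J\not\ni i$, whenever both conditioning events have positive probability.*

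As in [1, Section 5], this is required for every joint distribution of the data $X$.

## 3 Main Results

### 3.1 Lower Bound on Learning Markov Chains

Theorem 3 of [1] asserts that every $(\epsilon,\delta)$-learner needs $\Omega(t^{(k)}_{\rm cov})$ samples, leaving the class of chains implicit. Some class is necessary, since a learner for one known chain needs no samples. Even the empirical estimator recovers a deterministic cycle in $n$ steps, although its $k$-cover time is $nk$.

The theorem thus has two readings: a worst-case bound over chains of a given $k$-cover time, and a bound for the random chain used in its original proof. We prove both.

**Theorem 1 (Worst-case lower bound)** *Let $n\ge4$, $k\ge1$, $T\ge12nk$ and $0<\epsilon\le1/2$. There are two chains $M^+,M^-\in\mathcal C_k(T)$ with the following property. If one of them is chosen uniformly and started at state $n$, then every learner with sample complexity $m$ fails with probability at least $\frac12e^{-4m/T}$. Hence every $(\epsilon,\delta)$-learner for $\mathcal C_k(T)$ has*
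$$m\ge\frac T4\log\frac1{2\delta}.$$

For the second reading, let $d=\lfloor n/2\rfloor$ and $\lambda\in(0,1)$. For $z\in\{-1,1\}^d$, define a distribution on $[n]$ by
$$p_z(2j-1)=\frac{1-\lambda z_j}{n},\qquad p_z(2j)=\frac{1+\lambda z_j}{n}\qquad(j\in[d]),$$
with $p_z(n)=1/n$ if $n$ is odd. For $\theta\in(0,1]$, let $\mathcal S_\theta$ consist of all chains of the form
$$M_1=p_{z^1},\qquad M_i=\theta\,p_{z^i}+(1-\theta)\,\mathbf e_i\quad(i\ge2),$$
where $z^1,\dots,z^n\in\{-1,1\}^d$. The family in [1, Equation (10)] is the case $\theta=1$, $\lambda=100\epsilon$, $n$ even. Smaller values of $\theta$ reach larger cover times.

**Theorem 2 (Lower bound for random rows)** *Let $n\ge2$, $0<\delta\le1/8$ and $0<10\epsilon\le\lambda\le1/10$. Take $k$ as in (1) and $T=5nk/\theta$. Then $\mathcal S_\theta\subseteq\mathcal C_k(T)$. If $M$ is uniform on $\mathcal S_\theta$ and*
$$m\le10^{-4}(\epsilon/\lambda)^2\,T,$$
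*then, for any fixed initial distribution, every learner with sample complexity $m$ fails with probability greater than $\delta$. If $\delta\ge e^{-n}$, it fails with probability at least $1/7$.*

**Corollary 1 (Theorem 3 of [1])** *Let $n\ge2$, $\epsilon\le1/100$ and $\delta\le1/8$, and take $k$ as in (1). For every irreducible chain $M$, any $(\epsilon,\delta)$-learner for $\mathcal C_k\big(12\,t^{(k)}_{\rm cov}(M)\big)$ has sample complexity $\Omega\big(t^{(k)}_{\rm cov}(M)\big)$, with an absolute constant.*

**Proof of Corollary 1:** Put $T=12\,t^{(k)}_{\rm cov}(M)\ge12nk$. For $n\ge4$, Theorem 1 suffices. For any $n\ge2$, Theorem 2 applies with $\lambda=10\epsilon$ and $\theta=5nk/T$. ■

**Remark 1** *Equation (9) of [1] asks for a constant failure probability. Theorem 1 gives $1/(2e)$ whenever $m\le T/4$, for every $k$ and hence every $\delta$. On $\mathcal S_1$, such a statement with absolute constants needs a restriction on $\delta$, as in Theorem 2. Indeed, for fixed $n$ and $\epsilon$ the empirical estimator is consistent on this finite family, while $nk\to\infty$ as $\delta\to0$.*

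### 3.2 Lower Bound on Dependent Differential Privacy

**Theorem 3 (Theorem 4 and Corollary 1 of [1])** *Suppose a $\xi$-DDP algorithm accepts with probability at least $4/5$ under one distribution of the data and at most $1/5$ under another. Then $\xi\ge\log4$. In particular, this holds for any $\xi$-DDP tester that separates two Markov chains with error at most $1/5$.*

## 4 Lower Bound on Learning Markov Chains

### 4.1 Two Chains

The chains have two sides: the single state $n$, and a cycle on $1,\dots,n-1$. One long stay on each side visits every state $k$ times. Before the first crossing, the learner cannot know which way the cycle turns.

**Proof of Theorem 1:** Let $\alpha=3/T\le1/(4nk)$. At each step, toss a coin with heads probability $\alpha$.

- On heads, change sides: move from $n$ to $1$, or from the cycle to $n$.
- On tails, stay put if at $n$. Otherwise move one position along the cycle, clockwise in $M^+$ and anticlockwise in $M^-$.

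Both chains are irreducible. To bound their $k$-cover times, divide the tosses into rounds. A round consists of a block of $nk$ tosses, then all tosses up to and including the next head, then another block of $nk$ tosses. The rounds are i.i.d., with mean length $2nk+1/\alpha\le T/2$.

With probability at least $1-2nk\alpha\ge1/2$, both blocks of a round contain only tails. In that case the chain spends $nk$ consecutive steps on each side, so it visits every state at least $k$ times. The expected number of rounds until this happens is at most $2$. Wald's identity gives $t^{(k)}_{\rm cov}(M^\pm)\le T$.

The cycle has at least three states, so $\|M^+-M^-\|_\infty=2(1-\alpha)\ge2\epsilon$. Thus no output succeeds on both chains. Started at $n$, either chain stays there for $m$ steps with probability
$$(1-\alpha)^m\ge e^{-m\alpha/(1-\alpha)}\ge e^{-4m/T}.$$
Given this trajectory, the two chains are still equally likely, so the learner fails with conditional probability at least $1/2$. ■

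### 4.2 Random Rows

In the example above, the obstacle is reaching the cycle at all. In $\mathcal S_1$ every state is reached quickly, and the obstacle is the number of visits needed to learn a row.

We assume the hypotheses of Theorem 2 throughout. The proof needs three direct estimates.

**Lemma 1 (Cover time)** *$\mathcal S_\theta\subseteq\mathcal C_k(T)$.*

**Proof of Lemma 1:** Every transition probability is at least $a=0.9\,\theta/n$. Conditioning one step at a time gives $\mathbb E\,2^{-N_i(s)}\le(1-a/2)^s$. By Markov's inequality and a union bound,
$$\Pr(\tau>s)\le n2^k(1-a/2)^s.$$
Since $k>n\ge2$, the right side is at most $4^ke^{-3k/2}\le1$ at $s=\lceil3k/a\rceil$. Summing the geometric tail gives $\mathbb E\tau\le\lceil3k/a\rceil+2/a\le4k/a\le T$. ■

**Lemma 2 (An estimate fits few rows)** *For fixed $v\in\mathbb R^n$ and uniform $z\in\{-1,1\}^d$,*
$$\Pr(\|v-p_z\|_1<\epsilon)\le\min\{1/2,\ e^{-n/12}\}.$$

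**Proof of Lemma 2:** Let $H$ count the indices $j$ for which $z_j$ differs from the sign of $v_{2j}-v_{2j-1}$, taking the sign of $0$ to be $1$. Each such pair of coordinates contributes at least $2\lambda/n$ to $\|v-p_z\|_1$. So $\|v-p_z\|_1<\epsilon$ implies $H<n/20$.

Now $H\sim\mathrm{Binomial}(d,1/2)$ and $d\ge n/3$. Symmetry gives the bound $1/2$, and Markov's inequality gives
$$\Pr(H<n/20)\le4^{n/20}\,\mathbb E\,4^{-H}\le4^{n/20}(5/8)^{n/3}\le e^{-n/12}.\qquad\blacksquare$$

**Lemma 3 (Second moment)** *Let $M,M'\in\mathcal S_\theta$ agree outside row $1$. Let $P,P'$ be the laws of their $m$-step trajectories from the same initial distribution $\mu$, and put $\rho=2\theta/n=10k/T$. Then, summing over their common support,*
$$\sum_x\frac{P(x)^2}{P'(x)}\le\exp\big(20\lambda^2(1+\rho m)\big).$$

**Proof of Lemma 3:** Put $K_{ij}=M_{ij}^2/M'_{ij}$. Let $V_s$ be the total mass of the row vector $\mu K^s$, and let $r_s$ be the fraction of that mass at state $1$. The sum to be bounded is $V_m$.

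For $i\ge2$, row $i$ of $K$ sums to $1$ and $K_{i1}\le\rho$. In row $1$ we have $K_{11}\le1.1^2/(0.9n)\le3/4$, and the row sum is $1+\chi$, where
$$0\le\chi=\sum_j\frac{(M_{1j}-M'_{1j})^2}{M'_{1j}}\le\frac{4\lambda^2}{1-\lambda}\le5\lambda^2.$$
Therefore $V_{s+1}=(1+\chi r_s)V_s\ge V_s$ and $r_{s+1}\le\frac34r_s+\rho$. By induction $r_s\le(3/4)^s+4\rho$, so $\log V_m\le\chi\sum_{s<m}r_s\le20\lambda^2(1+\rho m)$. ■

**Proof of Theorem 2:** The inclusion is Lemma 1. For the failure probability, it suffices to prove the bounds with rows $2,\dots,n$ fixed arbitrarily, and then average over those rows.

Draw $Z$ and $W$ independently and uniformly from $\{-1,1\}^d$. Under $\mathbb P$, run the learner on the chain with first row $p_Z$. Under $\mathbb Q$, run it on the chain with first row $p_W$. Write $v=\hat M_1$. The failure probability is at least
$$\eta=\mathbb P(\|v-p_Z\|_1\ge\epsilon)=\mathbb Q(\|v-p_W\|_1\ge\epsilon).$$

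Consider the event
$$E=\{\|v-p_Z\|_1<\epsilon\le\|v-p_W\|_1\}.$$
Under $\mathbb P$, the vector $W$ is independent of $(Z,v)$. Under $\mathbb Q$, the vector $Z$ is independent of $(W,v)$. Lemma 2 therefore gives
$$\mathbb P(E)\ge\frac{1-\eta}2,\qquad\mathbb Q(E)\le\eta\,e^{-n/12}.$$

The density $R=d\mathbb P/d\mathbb Q$ is the likelihood ratio of the trajectory under the two chains, and Cauchy–Schwarz gives $\mathbb P(E)^2\le\mathbb Q(E)\,\mathbb E_{\mathbb Q}R^2$. Applying Lemma 3 conditionally on $(Z,W)$, we obtain
$$\frac{(1-\eta)^2}{4}\le\eta\,\exp\Big(20\lambda^2(1+\rho m)-\frac n{12}\Big). \tag{2}$$

It remains to substitute the parameters. We have $4e^{20\lambda^2}\le4e^{1/5}<5$. By the assumption on $m$ and by (1),
$$20\lambda^2\rho m\le\frac{\epsilon^2k}{50}\le\frac{2n+\log(1/\delta)}{50}.$$
Since $(1-\eta)^2\ge1-2\eta$ and $1/12\ge3/50$, inequality (2) yields
$$\eta\ge\frac1{2+5\,(e^{-n}/\delta)^{1/50}}.$$
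This is at least $1/7$ when $\delta\ge e^{-n}$. It is always at least $\delta^{1/50}/7$, which exceeds $\delta$ because $\delta^{-49/50}\ge8^{49/50}>7$. ■

## 5 Lower Bound on Dependent Differential Privacy

The following is the no-free-lunch argument of Kifer and Machanavajjhala [14, 15], applied to Definition 3.

**Proof of Theorem 3:** Let $f(x)$ be the probability of accepting the dataset $x$. Given $x\ne y$, let the data be uniform on $\{x,y\}$. Take $J=\emptyset$ and an index $i$ with $x_i\ne y_i$. Conditioning on $X_i$ determines the whole dataset, so Definition 3 gives $f(x)\le e^\xi f(y)$. The hypothesis supplies $x$ and $y$ with $f(x)\ge4/5$ and $f(y)\le1/5$. Hence $e^\xi\ge4$. ■

## 6 Conclusion

Two chains suffice to show that the $k$-cover time is necessary for learning in the worst case. Together with the upper bound of [2], they show that the sample complexity of $\mathcal C_k(T)$ is $\Theta(T\log(1/\delta))$ for $k$ as in (1), $n\ge4$, $T\ge12nk$, $\epsilon\le1/2$ and $\delta\le1/4$. For the nearly uniform chains of [1], the single inequality (2) replaces the two i.i.d. lower bounds and their transfer to trajectories.

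## References

[1] H. Liu and X. Cheng, "On the lower bounds for learning and testing Markov chains," graduation thesis report, The Chinese University of Hong Kong.

[2] S. O. Chan, Q. Ding, and S. H. Li, "Learning and testing irreducible Markov chains via the $k$-cover time," in *Algorithmic Learning Theory*, PMLR vol. 132, 2021, pp. 458–480.

[3] G. Wolfer and A. Kontorovich, "Statistical estimation of ergodic Markov chain kernel over discrete state space," *Bernoulli*, vol. 27, no. 1, 2021. arXiv:1809.05014.

[4] Y. Hao, A. Orlitsky, and V. Pichapati, "On learning Markov chains," in *Advances in Neural Information Processing Systems*, vol. 31, 2018.

[5] E. Bensimon, A. Kontorovich, and G. Wolfer, "Mixing-agnostic estimation of Markov chains," arXiv:2612.27428, 2026.

[6] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," in *Advances in Neural Information Processing Systems*, vol. 34, 2021. arXiv:2106.13947, Section 3.2.

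[7] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Transactions on Information Theory*, vol. 54, no. 10, pp. 4750–4755, 2008.

[8] J. C. Duchi and M. J. Wainwright, "Distance-based and continuum Fano inequalities with applications to statistical estimation," arXiv:1311.2669, 2013.

[9] X. Chen, A. Guntuboyina, and Y. Zhang, "On Bayes risk lower bounds," *Journal of Machine Learning Research*, vol. 17, 2016.

[10] S. Gerchinovitz, P. Ménard, and G. Stoltz, "Fano's inequality for random variables," *Statistical Science*, vol. 35, no. 2, 2020.

[11] L. Birgé, "A new lower bound for multiple hypothesis testing," *IEEE Transactions on Information Theory*, vol. 51, no. 4, pp. 1611–1615, 2005.

[12] B. Yang, I. Sato, and H. Nakagawa, "Bayesian differential privacy on correlated data," in *Proceedings of ACM SIGMOD*, 2015, pp. 747–762.

[13] J. Zhao, J. Zhang, and H. V. Poor, "Dependent differential privacy for correlated data," in *IEEE Globecom Workshops*, 2017, pp. 1–7.

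[14] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," in *Proceedings of ACM SIGMOD*, 2011, pp. 193–204.

[15] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Transactions on Database Systems*, vol. 39, no. 1, 2014.
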